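# The Straight-Line Complexity of a Symmetrically Perturbed Smoothing Path for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many non-interior continuation methods for second-order cone programming replace $x$ and $s$ by $x+\mu s$ and $s+\mu x$ in the smoothing function. We ask what this symmetric perturbation costs. For Fang's perturbed Fischer-Burmeister function, we count the line segments needed to pass from $\mu=1$ to $\mu=\varepsilon$ while the residual stays below $\beta\mu$. Fix a problem with $r$ nonpolyhedral cones whose optimality conditions are solvable. The count is $O(1)$ if $r=0$, $O(\log(1/\varepsilon))$ if $r=1$, and $O(\varepsilon^{-(1/2-2^{-r})})$ if $r\ge2$. For every $r$ and $\beta$, this order is attained by a strictly feasible problem whose scale grows with $\beta$. Without the perturbation, the count is $O(\log(1/\varepsilon))$ for every strictly feasible problem. We also give linear programs with $2k+1$ variables and $O(k)$-bit entries that need $2^k-1$ segments when $\beta\le2^k$ and $\varepsilon=2^{-8k}$.

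**Keywords:** Second-order cone programming; non-interior continuation method; smoothing function; straight-line complexity; error bound.

## 1. Introduction

Second-order cone programming (SOCP) concerns the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\},$$

where $K=K^1\times\dots\times K^N$ and $K^i=\{(x_0;\bar x)\in R\times R^{n_i-1}:x_0\ge\|\bar x\|\}$; see [1]. Blocks with $n_i\le2$ are polyhedral. We call the other blocks *curved* and denote their number by $r$. The optimality conditions are

$$Ax=b,\quad A^Ty+s=c,\quad x,s\in K,\quad x^Ts=0.\tag{1}$$

We work under the following assumption. Its second part holds whenever both problems are strictly feasible.

**ASSUMPTION 1.1** The matrix $A$ has full row rank, and (1) has a solution.

Non-interior continuation methods replace the last two conditions of (1) by a smooth equation. A standard choice is the smoothed Fischer-Burmeister function

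$$\varphi(\tau,p,q)=p+q-\sqrt{p^2+q^2+2\tau^2e},$$

for which $\varphi(\mu,x,s)=0$ describes the central path. Fang [2] uses instead

$$\Phi(\mu,x,s)=\frac{\varphi(\tau,p,q)}{1+\mu},\qquad \tau=\mu(1+\mu),\quad p=x+\mu s,\quad q=s+\mu x.\tag{2}$$

The same symmetric perturbation appears earlier in [3,4]. It changes the path, and this paper asks how hard the new path is to follow.

Write $z=(\mu,x,y)$ and $s=c-A^Ty$. For $\beta>0$ we use a neighborhood of the type studied by Burke and Xu [5]:

$$\mathcal N(\beta)=\{z:\ \mu>0,\ \|Ax-b\|\le\beta\mu,\ \|\Phi(\mu,x,s)\|\le\beta\mu\}.$$

Let $\mathrm{SL}_\beta(\varepsilon)$ be the least number of segments of a polygonal curve in $\mathcal N(\beta)$ that joins a point with $\mu=1$ to a point with $\mu\le\varepsilon$. Any method whose straight steps stay in $\mathcal N(\beta)$ needs at least this many steps, however it chooses its directions.

This way of counting is due to Allamigeon, Benchimol, Gaubert and Joswig [6] and was developed in [7]. Their exponential lower bounds for the central path need very large coefficients. The central path itself can be followed in polynomially many steps, and Dai, Diao, Liu and Zhang [8] recently achieved this with a smoothing Newton method. Regularized paths and their limits are studied in [9,10]. Exponentially many breakpoints are known for parametric linear programs [11] and for regularization paths of support vector machines [12]. We know of no earlier bounds on the number of segments for a symmetrically perturbed smoothing path.

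Define

$$\Lambda_0(\varepsilon)=1,\qquad\Lambda_1(\varepsilon)=\log(1/\varepsilon),\qquad\Lambda_r(\varepsilon)=\varepsilon^{-(1/2-2^{-r})}\quad(r\ge2).$$

We prove the following.

(i) For each problem satisfying Assumption 1.1 and each $\beta>0$, $\mathrm{SL}_\beta(\varepsilon)=O(\Lambda_r(\varepsilon))$. The constant depends on the problem and on $\beta$.

(ii) For each $r$ and $\beta$, some strictly feasible problem attains this order. Two curved cones can therefore force $\varepsilon^{-1/4}$ steps, although logarithmically many suffice on the same problem with $\varphi$ in place of $\Phi$.

(iii) For fixed $\beta$, no bound polynomial in the input size and $\log(1/\varepsilon)$ holds, even for linear programs.

The problem in (ii) depends on $\beta$ only through a common scale factor of $b$ and $c$. Some such dependence is necessary (Remark 5.1).

Throughout, $f\lesssim g$ means $f=O(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$ for nonnegative $f,g$. Constants may depend on the problem and on $\beta$. We write $Z=(x;s)$, and $\mathcal S$ is the set of $Z$ that solve (1). The symbols $\tau,p,q$ attached to a point $z$ are those of (2), and $A^+$ is the pseudoinverse of $A$. For $r\ge1$ we put $\gamma=2^{1-r}$.

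Section 2 collects preliminaries, and Section 3 describes the smoothing path. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the unperturbed function, and Section 7 concludes.

## 2. Preliminaries

In one block, the Jordan product is $x\circ s=(x^Ts;\,x_0\bar s+s_0\bar x)$, with identity $e=(1;0)$. Every $x$ has a spectral decomposition

$$x=\lambda_+u_++\lambda_-u_-,\qquad\lambda_\pm=x_0\pm\|\bar x\|,\qquad u_\pm=\tfrac12(1;\pm\omega),\quad\|\omega\|=1,$$

and $\det x=\lambda_+\lambda_-$. The symmetric operator $L_x:s\mapsto x\circ s$ has eigenvalues $\lambda_\pm$ on $u_\pm$ and $x_0$ on their orthogonal complement. We regard a block with $n_i=1$ as the axis $\bar x=0$ of a block with $n_i=2$. On products of cones, all operations act blockwise.

**PROPERTY 2.1** [13,14] Let $w=\sqrt{p^2+q^2+2\tau^2e}$.

(i) Both $w-p$ and $w-q$ lie in $K$.

(ii) For $\tau\ge0$, the following are equivalent: $\varphi(\tau,p,q)=0$; $p,q\in K$ and $p\circ q=\tau^2e$; $p+q=\sqrt{(p-q)^2+4\tau^2e}$. For $\tau>0$ they mean that $p\in\operatorname{int}K$ and $q=\tau^2p^{-1}$.

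(iii) On each block, $\varphi$ is Lipschitz in $(\tau,p,q)$ with an absolute constant $L$.

The next lemma is a variant of the Hölder error bounds obtained by facial reduction [15,16]. We need the alternative in its first part, so we give a proof.

**LEMMA 2.1** Let $V$ be an affine space with $S=V\cap K\ne\emptyset$, and let $j$ be a curved block. Let $p$ range over a bounded subset of $K$, and put $\delta=\operatorname{dist}(p,V)$.

(i) Either $\operatorname{dist}(p,S)\lesssim\delta^\gamma$, or some nonzero $d\in K^j$ satisfies $d^Tp^j\lesssim\delta^\gamma$.

(ii) If $S$ contains a point whose $j$th block is zero, then $\operatorname{dist}(p,S)\lesssim(\delta+\|p^j\|)^\gamma$.

*Proof.* For a closed convex set $C$ and a set $J$ of blocks, put $C_J=\{x\in C:x^i\in K^i\text{ for }i\in J\}$. If $C_J\neq\emptyset$, then one of the following holds:

(a) $\operatorname{dist}(p,C_J)\lesssim\operatorname{dist}(p,C)$;

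(b) for some $i\in J$ and nonzero $d\in K^i$, we have $d^Tx^i=0$ on $C_J$ and $d^Tp^i\lesssim\operatorname{dist}(p,C)$.

Indeed, suppose that $C$ contains a point of the open cone $\{x:x^i\in\operatorname{int}K^i,\ i\in J\}$. Moving the projection of $p$ onto $C$ toward that point by a fraction $O(\operatorname{dist}(p,C))$ gives (a). Otherwise, separation gives $d^i\in K^i$, not all zero, with $\sum_{i\in J}(d^i)^Tx^i\le0$ on $C$. This gives (b).

We claim that every polyhedron $\Omega$ with $\Omega_J\ne\emptyset$ satisfies

$$\operatorname{dist}(p,\Omega_J)\lesssim\operatorname{dist}(p,\Omega)^{2^{-|J|}}.\tag{3}$$

This is clear if $J=\emptyset$ or (a) holds. In case (b), the face $F=K^i\cap d^\perp$ is a ray or $\{0\}$, and $\operatorname{dist}(p^i,F)\lesssim(d^Tp^i)^{1/2}$. By Hoffman's bound [17], the polyhedron $\Omega'=\{x\in\Omega:x^i\in F\}$ satisfies $\operatorname{dist}(p,\Omega')\lesssim\operatorname{dist}(p,\Omega)^{1/2}$. Since $\Omega_J=\Omega'_{J\setminus\{i\}}$, induction proves (3).

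Now take $\Omega=\{x\in V:x^i\in K^i\text{ whenever }n_i\le2\}$, so that $\operatorname{dist}(p,\Omega)\lesssim\delta$. Let $J$ consist of the $r-1$ curved blocks other than $j$. Part (i) follows from (3) and the alternative for $C=\Omega_J$ and the single block $j$. Part (ii) follows from (3) for the polyhedron $\{x\in\Omega:x^j=0\}$. ∎

A semialgebraic function $f$ of small $\mu>0$ has a convergent Puiseux expansion; see [18] for the use of this fact on central paths. Write $\dot f=\mu\,df/d\mu$. As $\mu\downarrow0$, the expansion gives

$$\|\dot f\|+\|\ddot f\|\lesssim\|f\|,\qquad\|\dot f\|\asymp\|f\|\ \text{ if }f\to0,\qquad\|f(\hat\mu)\|\asymp\|f(\mu)\|\ \text{ for }\tfrac\mu2\le\hat\mu\le\mu.\tag{4}$$

For two positive semialgebraic functions, one eventually dominates the other, and either $f=o(g)$ or $f\gtrsim g$.

## 3. The smoothing path and its properties

We first describe the points of the neighborhood.

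**LEMMA 3.1** Let $z\in\mathcal N(\beta)$ with $\mu\le1$, and put $\nu=4\beta+2\sqrt N$.

(i) There are $P,Q\in K$ with $P^TQ=0$, $\|p-P\|\le\nu\mu$ and $\|q-Q\|\le\nu\mu$.

(ii) Every $Z^\circ\in\mathcal S$ satisfies $\|Z-Z^\circ\|\le4(\|Z^\circ\|+\nu+\beta\|A^+\|)$.

*Proof.* (i) Put $\rho=\varphi(\tau,p,q)$, so that $\|\rho\|\le2\beta\mu$. The vectors $\tilde p=p-\rho=w-q$ and $\tilde q=q-\rho=w-p$ lie in $K$. Expanding $\rho^2=(p+q-w)^2$ gives

$$\tilde p\circ\tilde q=\tfrac12\rho^2+\tau^2e.\tag{5}$$

By Moreau's decomposition, $p-q=P-Q$ with $P,Q\in K$ and $P^TQ=0$. Then $\tilde p-P=\tilde q-Q$, and

$$\|\tilde p-P\|^2=(\tilde p-P)^T(\tilde q-Q)\le\tilde p^T\tilde q=\tfrac12\|\rho\|^2+N\tau^2.$$

Hence $\|p-P\|=\|q-Q\|\le2\|\rho\|+\sqrt N\tau\le\nu\mu$.

(ii) Put $X=x-x^\circ$, $Y=s-s^\circ$, $\ell=\|Z-Z^\circ\|$ and $B=\|Z^\circ\|+\nu$. Then $P-x^\circ=X+\mu Y+\mu f$ and $Q-s^\circ=Y+\mu X+\mu g$ with $\|f\|,\|g\|\le B$. Since $Y$ lies in the range of $A^T$, we have $|X^TY|\le\beta\|A^+\|\mu\ell$. Therefore

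$$0\ge(P-x^\circ)^T(Q-s^\circ)\ge\mu\left(\ell^2-2\beta\|A^+\|\ell-3B\ell-B^2\right),$$

which gives the bound. ∎

**THEOREM 3.1** Suppose that Assumption 1.1 holds.

(i) For each $\mu\in(0,1]$, the system $Ax=b$, $\Phi(\mu,x,s)=0$ has a unique solution $z(\mu)$. It is continuous and semialgebraic in $\mu$.

(ii) As $\mu\downarrow0$, $Z(\mu)$ tends to the least-norm point $Z^*$ of $\mathcal S$. Moreover,

$$\big|\,\|Z^*\|^2-\|Z(\mu)\|^2\big|\lesssim D(\mu):=\mu+\operatorname{dist}(Z(\mu),\mathcal S).\tag{6}$$

*Proof.* (i) By Property 2.1(ii), $\Phi=0$ is equivalent to

$$x+s=\sqrt{\theta^2(x-s)^2+4\mu^2e},\qquad\theta=\frac{1-\mu}{1+\mu}\in[0,1).$$

Under the linear constraints, $x$ and $s$ range over translates of orthogonal complements. Thus $x+s$ is a free coordinate, and $x+s\mapsto x-s$ is an affine isometry. The map $v\mapsto\sqrt{v^2+4\mu^2e}$ is nonexpansive, because it equals $2\operatorname{prox}_f-I$ for the convex function $f(v)=-\frac{\mu^2}{2}\sum_i\log\det v^i$ on $\operatorname{int}K$. The contraction principle gives existence, uniqueness and continuity. The defining conditions are semialgebraic.

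(ii) The path is bounded by Lemma 3.1 and is semialgebraic, so it has a limit $Z^*$. This limit lies in $\mathcal S$. For $Z^\circ\in\mathcal S$ we have $(x-x^\circ)^T(s-s^\circ)=0$, and so

$$\mu Z^T(Z-Z^\circ)+\mu^2x^Ts=(p-x^\circ)^T(q-s^\circ)\le p^Tq=N\tau^2.$$

Hence $\|Z\|^2\le\|Z^\circ\|^2+O(\mu)$, and $Z^*$ has least norm. It follows that $\|Z^*\|\le\|Z\|+\operatorname{dist}(Z,\mathcal S)$. These two inequalities give (6). ∎

Fix a block $i$. Along the path, let $\alpha$ and $\sigma$ be the larger spectral values of $p^i$ and $q^i$. Then

$$p^i=\alpha u_++\alpha_-u_-,\qquad q^i=\sigma_-u_++\sigma u_-,\qquad\alpha_-=\tau^2/\sigma,\quad\sigma_-=\tau^2/\alpha.\tag{7}$$

For small $\mu$ we take the unit vector $\omega$ in $u_\pm$ semialgebraic, and constant if $\bar p^i$ vanishes. Let $\omega^*$ be its limit and put $\psi=\|\omega-\omega^*\|$. In polyhedral blocks, $\psi=0$ for small $\mu$.

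**LEMMA 3.2** In every block, $\alpha\sigma\psi^2\lesssim\mu D(\mu)$.

*Proof.* We have $\dot p=\dot x+\mu(s+\dot s)$, $\dot q=\dot s+\mu(x+\dot x)$ and $\dot x^T\dot s=0$. Hence

$$\dot p^T\dot q=\mu\big(Z^T\dot Z+\|\dot Z\|^2\big)+O(\mu^2)\ge-O(\mu D),$$

where we used (6) and applied (4) to $\|Z^*\|^2-\|Z\|^2$. On the other hand, (7) and $\omega^T\dot\omega=0$ give

$$(\dot p^i)^T\dot q^i=\tfrac12(\dot\alpha\dot\sigma_-+\dot\alpha_-\dot\sigma)-\tfrac14(\alpha-\alpha_-)(\sigma-\sigma_-)\|\dot\omega\|^2=-\tfrac14\alpha\sigma\|\dot\omega\|^2+O(\mu^2).$$

Sum over the blocks and use $\|\dot\omega\|\asymp\psi$. ∎

## 4. The upper bound

The residual along a chord of the path is governed by the two quantities in the next lemma.

**LEMMA 4.1** Let $r\ge1$. In a block with $\min\{\alpha,\sigma\}\gtrsim\mu$,

$$\max\{\alpha,\sigma\}\,\psi^2+\min\{\alpha,\sigma\}\,\psi\lesssim\mu^\gamma.$$

*Proof.* We may assume that the block, say $j$, is curved. By primal-dual symmetry we may also assume $\sigma\le\alpha$. Put

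$$V_x=\{x:Ax=b,\ x^Ts^*=0\},\qquad V_s=\{s\in c+\operatorname{range}A^T:s^Tx^*=0\}.$$

Then $\mathcal S=S_x\times S_s$, where $S_x=V_x\cap K$ and $S_s=V_s\cap K$. Along the path, $x^Ts^*+s^Tx^*=x^Ts=O(\mu)$. The nonnegative numbers $p^Ts^*$ and $q^Tx^*$ are therefore $O(\mu)$, and

$$\operatorname{dist}(p,V_x)+\operatorname{dist}(q,V_s)\lesssim\mu.\tag{8}$$

We first bound $\alpha\psi^2$. Observe that $\operatorname{dist}(q,S_s)\lesssim\sigma^\gamma$. This is trivial if $\sigma$ has a positive limit. Otherwise the $j$th block of $s^*$ is zero, and Lemma 2.1(ii) applies. Now apply Lemma 2.1(i) to $V_x$.

Case (I): $\operatorname{dist}(p,S_x)\lesssim\mu^\gamma$. Then $D\lesssim\sigma^\gamma$, and Lemma 3.2 gives $\alpha\psi^2\lesssim\mu\sigma^{\gamma-1}\lesssim\mu^\gamma$.

Case (II): $d^Tp^j\lesssim\mu^\gamma$ for some $d=(1;\bar d)\in K^j$. Then

$$\mu^\gamma\gtrsim\alpha\,d^Tu_+=\tfrac\alpha2(1+\bar d^T\omega)\ge\tfrac\alpha4\|\omega+\bar d\|^2\gtrsim\alpha\psi^2.$$

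The last step holds because $\|\omega+\bar d\|$ either equals $\psi$ or has a positive limit.

It remains to bound $\sigma\psi$. If $r\ge2$, Lemma 3.2 gives $\sigma\psi\le(\alpha\sigma\psi^2)^{1/2}\lesssim\mu^{1/2}\le\mu^\gamma$.

If $r=1$, replace $K^j$ by the cone generated by $(1;\pm\omega^*)$. This gives a polyhedral cone $\hat K\subset K$ within distance $O(\alpha\psi)$ of both $p$ and $q$. In particular $x^*,s^*\in\hat K$. Hoffman's bound and (8) give $D\lesssim\mu+\alpha\psi$. Hence $(\alpha\psi)(\sigma\psi)\lesssim\mu(\mu+\alpha\psi)$. Since $\sigma\le\alpha$, it follows that $\sigma\psi\lesssim\mu=\mu^\gamma$. ∎

**LEMMA 4.2** Let $r\ge1$ and $0<\lambda\le\frac12$. On the segment from $z(\mu)$ to $z((1-\lambda)\mu)$,

$$\|\Phi\|\le C\lambda^2\mu^\gamma+o(\mu)\qquad(\mu\downarrow0),$$

uniformly in $\lambda$ and in the point of the segment.

*Proof.* Fix $\vartheta\in[0,1]$. For a function $f$ along the path, let $Ef=\vartheta f(\mu)+(1-\vartheta)f((1-\lambda)\mu)$, and let $\Delta f$ be the difference of these two values. By (4) and Taylor's formula,

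$$\Delta f=O(\lambda\|f\|),\qquad Ef-f(E\mu)=O(\lambda^2\|f\|),\qquad E(fg)-Ef\,Eg=\vartheta(1-\vartheta)\Delta f\Delta g.\tag{9}$$

Taking $f=\omega-\omega^*$ gives $\Delta\omega=O(\lambda\psi)$.

Put $\hat\tau=\tau(E\mu)$. By (9), the triple (2) attached to the point $Ez$ is $(\hat\tau,Ep,Eq)+O(\lambda^2\mu)$. By Property 2.1(iii), it suffices to find in each block a zero of $\varphi(\hat\tau,\cdot,\cdot)$ close to $(Ep^i,Eq^i)$. Assume again that $\sigma\le\alpha$.

Case (I): $\sigma=o(\mu)$. The smaller spectral value is a concave function, so that of $Ep^i$ is at least $E\alpha_-\asymp\mu^2/\sigma$. The zero $(Ep^i,\hat\tau^2(Ep^i)^{-1})$ is therefore within $O(\sigma)=o(\mu)$ of $(Ep^i,Eq^i)$.

Case (II): $\sigma\gtrsim\mu$. Then $\alpha_-,\sigma_-\lesssim\mu$. The vector $\bar\omega=E(\alpha\omega)/E\alpha$ is a convex combination of two unit vectors at distance $O(\lambda\psi)$, so $1-\|\bar\omega\|\lesssim\lambda^2\psi^2$. Put $\hat\omega=\bar\omega/\|\bar\omega\|$ and $\hat u_\pm=\frac12(1;\pm\hat\omega)$. By (9), $\hat\omega=E\omega+O(\lambda^2\psi)$. Thus

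$$E(\alpha u_+)=(E\alpha)\hat u_++O(\lambda^2\alpha\psi^2),$$

$$E(fu_\pm)=(Ef)\hat u_\pm+O(\lambda^2f\psi)\qquad\text{for }f=\sigma,\ \alpha_-,\ \sigma_-.$$

Also by (9), $E\alpha_-=\hat\tau^2/E\sigma+O(\lambda^2\mu)$ and $E\sigma_-=\hat\tau^2/E\alpha+O(\lambda^2\mu)$. Hence the zero

$$\Big((E\alpha)\hat u_++\frac{\hat\tau^2}{E\sigma}\hat u_-,\ \ \frac{\hat\tau^2}{E\alpha}\hat u_++(E\sigma)\hat u_-\Big)$$

is within $O(\lambda^2(\mu+\alpha\psi^2+\sigma\psi))$ of $(Ep^i,Eq^i)$. Lemma 4.1 completes the proof. ∎

**THEOREM 4.1** Suppose that Assumption 1.1 holds and $\beta>0$. Then $\mathrm{SL}_\beta(\varepsilon)=O(\Lambda_r(\varepsilon))$ as $\varepsilon\downarrow0$, with a constant depending on the problem and on $\beta$.

*Proof.* For any fixed $\mu_1>0$, continuity shows that finitely many chords in $\mathcal N(\beta)$ lead from $z(1)$ to $z(\mu_1)$.

Let $r\ge1$, and define $\mu_{k+1}=(1-\kappa\mu_k^{(1-\gamma)/2})\mu_k$. If $\kappa\le\frac12$ and $\mu_1$ are small enough, Lemma 4.2 gives $\|\Phi\|\le\beta\mu_k/2$ on the $k$th chord. So this chord lies in $\mathcal N(\beta)$. The integral of $\mu^{(\gamma-3)/2}$ over $[\mu_{k+1},\mu_k]$ is at least $\kappa$, while its integral over $[\varepsilon,1]$ is $O(\Lambda_r(\varepsilon))$. This bounds the number of chords.

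Let $r=0$. We show that one more segment suffices, namely the one from $z(\mu_1)$ toward $(0,x^*,y^*)$. At its point with $\mu=\vartheta\mu_1$, $0<\vartheta\le1$, we have

$$(\tau,p,q)=(1-\vartheta)(0,x^*,s^*)+\vartheta\big(\tau(\mu_1),p(\mu_1),q(\mu_1)\big)+o(\mu),$$

uniformly in $\vartheta$ as $\mu_1\downarrow0$. Since all spectral vectors are constant, $\varphi$ splits into scalar coordinates. In a coordinate where $x^*=s^*=0$, the triple is within $o(\mu)$ of a zero of $\varphi$ by homogeneity. In a coordinate where $x^*>0$, $p$ is bounded away from zero, and both $q$ and $\tau^2/p$ are $o(\mu)$. The case $s^*>0$ is symmetric. Hence $\|\Phi\|\le\beta\mu$ on the segment when $\mu_1$ is small. ∎

## 5. Lower bounds

After an orthogonal change of coordinates, the three-dimensional second-order cone is

$$K_3=\{(\xi;\eta;\zeta):\xi,\eta\ge0,\ 2\xi\eta\ge\zeta^2\}.$$

For $r\ge1$ and $M>0$, consider

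$$\begin{aligned}\min\ \ &M(u+2v)\\ \text{s.t.}\ \ &\xi_i=M\ \ (i\le r),\qquad\eta_1=u-v,\qquad\eta_{i+1}=\zeta_i\ \ (i<r),\qquad\zeta_r+g=M,\\ &(\xi_i;\eta_i;\zeta_i)\in K_3\ \ (i\le r),\qquad u,v,g\ge0.\end{aligned}\tag{10}$$

The chain of squares is the usual extremal example for error bounds [15]. The scalar variables are designed for the perturbation: $u$ and $v$ loosen the first cone by an amount of order $\mu$, and $g$ pushes every block to its boundary.

Mark the coordinates of $s$ by primes. The dual linear constraints are

$$u'+\eta_1'=M,\qquad v'-\eta_1'=2M,\qquad\zeta_i'+\eta_{i+1}'=0\ \ (i<r),\qquad\zeta_r'=g'.\tag{11}$$

The matrix $A$ has full row rank. A strictly feasible primal point is given by $u=M$ and $\eta_i=\zeta_i=v=g=M/2$. A strictly feasible dual point is determined by $\xi_i'=M$ and $\eta_i'=g'=M/2$. The unique primal solution has $\xi_i=g=M$ and all other coordinates zero.

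Let $t(z)$ and $h(z)$ be the $\zeta_r$- and $\eta_r$-coordinates of $x/M$. The next lemma shows that the whole neighborhood projects into a thin strip around a parabola.

**LEMMA 5.1** Let $M\ge50(4\beta+2\sqrt{r+3})$. Uniformly for $z\in\mathcal N(\beta)$ with $\mu$ sufficiently small,

$$t\asymp\mu^{2^{-r}},\qquad|2h-t^2|\le\mu/24,\qquad\|s^r\|\asymp\mu^{1-2^{-r}},$$

where $s^r$ is the $r$th curved block of $s$. If $r=1$, then also $t^2\ge\frac32\mu$.

*Proof.* Take $P,Q$ from Lemma 3.1. In this proof, unprimed and primed letters denote the coordinates of $P/M$ and $Q/M$. They are bounded by Lemma 3.1(ii). Every cluster point of $(P;Q)$ as $\mu\downarrow0$ lies in $\mathcal S$. Hence $g\to1$ and $\zeta_i\to0$ uniformly.

We have $(1-\mu^2)x=p-\mu q$ and $(1-\mu^2)s=q-\mu p$. Therefore $x/M$ and $s/M$ differ from $(P-\mu Q)/M$ and $(Q-\mu P)/M$ by at most $\mu/50+O(\mu^2)$. Write $\doteq$ for equality up to $\mu/10$. Each equation in (10) and (11) has at most three variables and, after division by $M$, a residual of at most $\mu/200$. Thus

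$$\xi_i=1+O(\mu),\qquad\eta_{i+1}=\zeta_i+O(\mu),\qquad\eta_1\doteq u-v+\mu(\eta_1'-u'+v'),\tag{12}$$

$$u'=1-\eta_1'+O(\mu),\qquad v'=2+\eta_1'+O(\mu),\tag{13}$$

$$\zeta_i'=-\eta_{i+1}'+O(\mu)\ \ (i<r),\qquad\zeta_r'-\mu\zeta_r\doteq g'-\mu g.\tag{14}$$

Since $g>0$, we have $g'=0$, and (14) gives $-\zeta_r'\asymp\mu$.

Suppose that $-\zeta_i'\gtrsim\mu$. Then $P^i$ and $Q^i$ are nonzero orthogonal vectors of $K_3$, so

$$2\xi_i\eta_i=\zeta_i^2,\qquad(\xi_i';\eta_i';\zeta_i')=\frac{\eta_i'}{\xi_i}(\eta_i;\xi_i;-\zeta_i).\tag{15}$$

It follows that $\zeta_i>0$ and $\eta_i'\asymp-\zeta_i'/\zeta_i$. Hence $\eta_i'/\mu\to\infty$, and for $i>1$, (14) gives $-\zeta_{i-1}'\asymp\eta_i'$. By downward induction, (15) holds for every $i$, and

$$\eta_i'\asymp\frac{\mu}{\zeta_i\cdots\zeta_r}.\tag{16}$$

By (13), $v'>0$, so $v=0$. The last relation of (12) becomes

$$\eta_1\doteq u+\mu\big(1+3\eta_1'+O(\mu)\big).$$

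In particular $\eta_1\ge0.8\mu$. Then (12) and (15) give $\zeta_i\asymp\eta_1^{2^{-i}}$ for $i=1,\dots,r$ in turn. By (16), $\eta_1'\asymp\mu\eta_1^{2^{-r}-1}\lesssim\mu^{2^{-r}}$. So $u'\to1$, which forces $u=0$ and $\eta_1\le1.2\mu$.

We have obtained $\zeta_r\asymp\mu^{2^{-r}}$ and $\|Q^r\|\asymp\eta_r'\asymp\mu^{1-2^{-r}}$. Finally,

$$t=\zeta_r+O(\mu),\qquad|h-\eta_r|\le\mu/50+o(\mu),\qquad2\eta_r=\zeta_r^2/\xi_r=t^2+o(\mu),$$

and $s^r=Q^r+O(\mu)$. All the assertions follow. ∎

**THEOREM 5.1** Let $r\ge1$, $\beta>0$ and $M\ge50(4\beta+2\sqrt{r+3})$. For problem (10), $\mathrm{SL}_\beta(\varepsilon)\asymp\Lambda_r(\varepsilon)$ as $\varepsilon\downarrow0$.

*Proof.* Only the lower bound remains. Fix a small $\bar\mu$ and keep the part of the polygon after its last point with $\mu=\bar\mu$. Let $[z_1,z_2]$ be one of the remaining segments.

The value of $2h-t^2$ at the midpoint exceeds the mean of its endpoint values by $(t_1-t_2)^2/4$. By Lemma 5.1,

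$$(t_1-t_2)^2\le\tfrac13\max\{\mu_1,\mu_2\}\lesssim\max\{t_1,t_2\}^{2^r}.\tag{17}$$

Hence $|t_1-t_2|\le\frac12\max\{t_1,t_2\}$. For $r=1$ this uses $t^2\ge\frac32\mu$, and for $r\ge2$ it uses that $\bar\mu$ is small. By (17), the integral of $t^{-2^{r-1}}$ between $t_1$ and $t_2$ is therefore $O(1)$.

Along the polygon, $t$ passes from a value of order $\bar\mu^{2^{-r}}$ to a value $O(\varepsilon^{2^{-r}})$. The integral over this range is $\gtrsim\Lambda_r(\varepsilon)$. ∎

For $r=0$ the order $\Lambda_0=1$ is trivially attained.

A line search tests only the endpoint of a step, so the segment itself may leave $\mathcal N(\beta)$. For Newton-type steps and $r\ge2$, this does not help. We write $\Phi'(z)$ for the derivative of $z\mapsto\Phi(\mu,x,c-A^Ty)$.

**THEOREM 5.2** In Theorem 5.1, let $r\ge2$. Suppose that $z_k\in\mathcal N(\beta)$, that $\mu_k$ is nonincreasing, and that $\|\Phi'(z_k)(z_{k+1}-z_k)\|\lesssim\mu_k$. Then $\mu_k\gtrsim k^{-2/(1-\gamma)}$. In particular, $\mu_k\gtrsim k^{-4}$ when $r=2$.

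*Proof.* We may assume $\mu=\mu_k\to0$. Work in the $r$th curved block, and let $\mathrm d$ denote the derivative at $z_k$ in the direction $z_{k+1}-z_k$. By the hypothesis and Lemmas 3.1 and 5.1,

$$\mathrm d\varphi=O(\mu),\qquad\mathrm d\tau=O(\mu),\qquad\mathrm dp=x_{k+1}-x_k+O(\mu),\qquad\mathrm dq=O(\mu^{1-2^{-r}}).$$

With $\rho,\tilde p,\tilde q$ as in (5), differentiating $w^2=p^2+q^2+2\tau^2e$ gives

$$w\circ\mathrm d\varphi=\tilde q\circ\mathrm dp+\tilde p\circ\mathrm dq-2\tau\,\mathrm d\tau\,e.\tag{18}$$

Let $\tilde p=\lambda_+u_++\lambda_-u_-$ be the spectral decomposition. Since $\tilde p\to M(1;0;0)$, the eigenvalues of $L_{\tilde p}$ on $u_-^\perp$ are bounded away from zero. By (5), $\tilde p\circ\tilde q=O(\mu^2)$. Therefore

$$\tilde q=\tilde\sigma u_-+O(\mu^2),\qquad\tilde\sigma\asymp\mu^{1-2^{-r}},\qquad\lambda_-\lesssim\mu^2/\tilde\sigma.$$

Since $w=\tilde p+\tilde q+\rho$, we also have $w\circ u_-=O(\tilde\sigma)$. The inner product of (18) with $u_-$ now gives $\tilde\sigma\,u_-^T\mathrm dp=O(\tilde\sigma\mu)$. As $u_-^Tx_k=O(\mu)$, it follows that $u_-^Tx_{k+1}=O(\mu)$.

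Write $u_-=\kappa(\tilde t^{\,2}/2;\,1;\,-\tilde t\,)$, where $\kappa\asymp1$. For $j=k,k+1$, Lemma 5.1 gives $x_j=M(1;\,t_j^2/2;\,t_j)+O(\mu)$ in this block. Thus

$$u_-^Tx_j=\tfrac12\kappa M(t_j-\tilde t\,)^2+O(\mu).$$

Hence $(t_{k+1}-t_k)^2\lesssim\mu_k$. The counting argument after (17) gives $\Lambda_r(\mu_k)\lesssim k$. ∎

The damped inexact Newton steps of [2, Algorithm 4.1] do not increase $\mu$, and they satisfy $\|\Phi'(z_k)(z_{k+1}-z_k)\|\le2\|(\mu_k;\,Ax_k-b;\,\Phi(z_k))\|$. So Theorem 5.2 applies to every run on (10) that eventually stays in $\mathcal N(\beta)$. That algorithm does not enforce this condition, and we make no claim about its other runs.

For linear programs, Theorem 4.1 gives a bound independent of $\varepsilon$. We now show that this bound can be exponentially large. Let $k\ge3$, $C_j=4^{2k-j}$ and $W=2^{7k}$. Use nonnegative variables $v_0$ and $u_j,v_j$ for $1\le j\le k$. With the abbreviations $g_0=-v_0$ and $g_j=u_j+v_j$, consider

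$$\min\ Wv_0+\sum_{j=1}^kC_jg_j\qquad\text{s.t.}\qquad u_j-v_j=g_{j-1}-2^{-j}\quad(1\le j\le k).\tag{19}$$

Repeated folding is familiar from parametric programming [11]. Here the perturbation makes $\mu$ itself the parameter.

**THEOREM 5.3** Problem (19) and its dual are strictly feasible. For every $0<\beta\le2^k$, we have $\mathrm{SL}_\beta(2^{-8k})\ge2^k-1$. If polynomial arcs of degree at most $d$ are allowed in place of segments, at least $(2^k-1)/d$ arcs are needed.

*Proof.* Positive feasible $v_0,u_j,v_j$ can be chosen recursively, and $y=0$ is strictly dual feasible. Taking $v_0=0$ and $u_j=-v_j$ gives a right inverse of $A$ of norm less than one, so $\|A^+\|\le1$. With $y_{k+1}=0$, the dual slacks are

$$s_{v_0}=W-y_1,\qquad s_{u_j}=C_j-y_j+y_{j+1},\qquad s_{v_j}=C_j+y_j+y_{j+1}.$$

If all slacks are at least $-12$, then $|y_j|\le C_j+y_{j+1}+12$. Downward induction gives $|y_j|\le2C_j$, and therefore

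$$s_{u_j}+s_{v_j}\ge C_j>24,\qquad|s_{u_j}|,\ |s_{v_j}|,\ |s_{v_0}-W|\le16^k.\tag{20}$$

This applies to an optimal pair $Z^\circ$. By complementarity it has $v_0=0$, $u_jv_j=0$ and $g_j=2^{-j}$ for $j\ge1$. Hence $\|Z^\circ\|\le2W$.

Now let $z\in\mathcal N(\beta)$ with $\mu\le1/W$. In Lemma 3.1 we have $\nu\le8\cdot2^k$ and $\|Z\|\le11W$. Thus $\|s-Q\|\le\mu(\|x\|+\nu)\le12$, and (20) holds at $z$. It follows that $Q_{v_0}>0$ and $Q_{u_j}+Q_{v_j}>0$. So $P_{v_0}=0$ and $\min\{P_{u_j},P_{v_j}\}=0$. Since $\mu(16^k+\nu)\le2\cdot8^{-k}$, we obtain

$$|g_0-\mu W|\le2\cdot8^{-k},\qquad|\min\{u_j,v_j\}|\le2\cdot8^{-k}.$$

We have $g_j=|u_j-v_j|+2\min\{u_j,v_j\}$, and the constraints hold up to $\beta\mu\le8^{-k}$. Therefore $g_j$ is within $5\cdot8^{-k}$ of $|g_{j-1}-2^{-j}|$. Define $T_0(a)=a$ and $T_j=|T_{j-1}-2^{-j}|$. Then

$$|g_k-T_k(\mu W)|\le(5k+2)8^{-k}<2^{-k-1}.$$

For $0\le i\le2^k$, $T_k(i2^{-k})$ equals $2^{-k}$ if $i$ is even and $0$ if $i$ is odd. Consider the first times at which a curve in $\mathcal N(\beta)$ reaches the levels $\mu=i2^{-8k}$, for $i=2^k,\dots,1$. At these times the affine function $g_k-2^{-k-1}$ alternates in sign. Between two consecutive times, its first zero lies on an arc on which it is not identically zero. An arc of degree at most $d$ contains at most $d$ such zeros. ∎

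**REMARK 5.1** For $Z^\circ\in\mathcal S$, Property 2.1 gives $\|\Phi(\mu,x^\circ,s^\circ)\|\le L(\|Z^\circ\|+\sqrt N)\mu$. If $\beta\ge L(\|Z^\circ\|+\sqrt N)$, one segment through the solution therefore suffices. For large $\beta$, hard problems must thus have solutions of norm at least of order $\beta$, and (10) attains this order. When $\beta>L\sqrt N$, scaling $b$ and $c$ down far enough removes the obstruction.

**REMARK 5.2** The lower bounds in Theorems 5.1 and 5.3 use $\Phi$ only through Lemma 3.1(i). They also hold for the function $p+q-\sqrt{(p-q)^2+4\mu^2e}$ of [3,4], because it is within $2\sqrt N\mu$ of $2(p-P)=2(q-Q)$.

## 6. Comparison with the central path

To confirm that the lower bounds are caused by the perturbation, we verify the familiar short-step estimate in the same type of neighborhood.

**THEOREM 6.1** Suppose that both problems are strictly feasible, and replace $\Phi$ by $\varphi(\mu,x,s)$ in $\mathcal N(\beta)$. Then

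$$\mathrm{SL}_\beta(\varepsilon)\le1+C(1+\sqrt N/\beta)\log(1/\varepsilon)\qquad(0<\varepsilon<1),$$

where $C$ is an absolute constant.

*Proof.* The central path $x\circ s=\mu^2e$ exists [1]. Let $(\hat\mu,\hat x,\hat s)=E(\mu,x,s)$ lie on one of its chords, in the notation of Lemma 4.2. Since $\Delta x^T\Delta s=0$, we have $\hat x^T\hat s=NE(\mu^2)$. By concavity, $(\det\hat x^i\det\hat s^i)^{1/4}\ge\hat\mu$ in each block.

Let $(\tilde x,\tilde s)$ be the zero of $\varphi(\hat\mu,\cdot,\cdot)$ with $\tilde x-\tilde s=\hat x-\hat s$. Any two vectors $f,g$ of a second-order cone satisfy $f^Tg\ge\sqrt{\det f\det g}$. Hence

$$(\hat x^i)^T\tilde s^i+(\tilde x^i)^T\hat s^i\ge2\big(\det\hat x^i\det\hat s^i\det\tilde x^i\det\tilde s^i\big)^{1/4}\ge2\hat\mu^2,$$

and so

$$\|\hat x-\tilde x\|^2=(\hat x-\tilde x)^T(\hat s-\tilde s)\le N\big(E(\mu^2)-\hat\mu^2\big)\le\tfrac14N(\Delta\mu)^2.$$

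Thus $\|\varphi\|\le L\sqrt N|\Delta\mu|$ on the chord. Each chord may therefore reduce $\mu$ by the fraction $\min\{\frac12,\beta/(2L\sqrt N)\}$. ∎

For fixed $\beta$, this gives $O(\log(1/\varepsilon))$ segments on problem (10). On problem (19) with $\varepsilon=2^{-8k}$ it gives $O(k^{3/2})$ segments, against at least $2^k-1$ with the perturbation.

## 7. Conclusions

We have determined the worst-case order of the number of straight steps needed to follow the symmetrically perturbed Fischer-Burmeister path of a fixed solvable SOCP. For $r=0,1,2,3,\dots$ curved cones, the orders are $1,\ \log(1/\varepsilon),\ \varepsilon^{-1/4},\ \varepsilon^{-3/8},\dots$. In this respect a single cone does not represent a product of cones. For a fixed neighborhood width and unscaled data, the perturbation also rules out polynomial path following for linear programs. Our upper bound counts chords of the exact path, and it remains open whether a method that solves one Newton system per step can attain it.

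## References

1. F. Alizadeh, D. Goldfarb, Second-order cone programming, Mathematical Programming, 95 (2003), 3-51.
2. L. Fang, A new inexact non-interior continuation algorithm for second-order cone programming.
3. Z.H. Huang, J. Han, Z. Chen, Predictor-corrector smoothing Newton method, based on a new smoothing function, for solving the nonlinear complementarity problem with a $P_0$ function, Journal of Optimization Theory and Applications, 117 (2003), 39-68.
4. X. Chi, S. Liu, A non-interior continuation method for second-order cone programming, Optimization, 58 (2009), 965-979.
5. J.V. Burke, S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, Mathematics of Operations Research, 23 (1998), 719-734.
6. X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM Journal on Applied Algebra and Geometry, 2 (2018), 140-178.
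7. X. Allamigeon, D. Dadush, G. Loho, B. Natura, L.A. Végh, Interior point methods are not worse than simplex, Proceedings of FOCS, 2022.
8. Y.H. Dai, R. Diao, X.W. Liu, R.J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.
9. Y.B. Zhao, D. Li, Locating the least 2-norm solution of linear programs via a path-following method, SIAM Journal on Optimization, 12 (2002), 893-912.
10. M. Cummins, M. Santamaria, B. O'Donoghue, Strongly monotone central path equations for quadratic cone programs, arXiv:2611.18403, 2026.
11. K.G. Murty, Computational complexity of parametric linear programming, Mathematical Programming, 19 (1980), 213-219.
12. B. Gärtner, M. Jaggi, C. Maria, An exponential lower bound on the complexity of regularization paths, arXiv:0903.4817.
13. M. Fukushima, Z.Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, SIAM Journal on Optimization, 12 (2002), 436-460.
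14. D. Sun, J. Sun, Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions, Mathematical Programming, 103 (2005), 575-581.
15. J.F. Sturm, Error bounds for linear matrix inequalities, SIAM Journal on Optimization, 10 (2000), 1228-1248.
16. B.F. Lourenço, Amenable cones: error bounds without constraint qualifications, Mathematical Programming, 186 (2021), 1-48.
17. A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards, 49 (1952), 263-265.
18. S. Basu, A. Mohammad-Nezhad, On the complexity of analyticity in semi-definite optimization, arXiv:2301.06257, 2023.
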